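\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round,sort]{natbib}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title[A sequential game for Markov generators and Beck's degree game]{A sequential game for Markov generators, local entropy and Beck's degree game}
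\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a sequential analogue of the Markov chain entropy game of Choi and Wolfer. Given a generator $L$ on a finite set and a target $\pi$, a probabilist and Nature take turns choosing a pair of states. The probabilist gives the pair the larger Metropolis-type rates $P_\infty$, and Nature gives it the smaller rates $P_{-\infty}$. Suppose that the off-diagonal entries of $P_\infty-P_{-\infty}$ are at most $\varepsilon\le 1/2$ and sum to at most $1$ in each row. We prove that each player can limit the loss in jump rate, relative to the additive reversiblization, to $\mathcal{O}(\sqrt{\varepsilon}\log^5(1/\varepsilon))$ at all states simultaneously. The bound does not depend on the number of states. It follows from a theorem on hypergraphs which shows in particular that, when two players alternately claim the edges of any finite $d$-regular graph, either can secure $d/2-\mathcal{O}(\sqrt d\log^4 d)$ edges at every vertex. This answers Beck's question on the degree game, and the error term is optimal up to the logarithmic factor. The best previous bound valid for all $d$-regular graphs was about $d/3$.
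\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns a game in which a probabilist and Nature build a reversible Markov generator one pair of states at a time. Its parameters are a generator $L$ on a finite set $\cX$ and a positive distribution $\pi$. With $L_\pi$ the $\pi$-dual of $L$, let $P_{-\infty}$, $P_\infty$ and $P_1$ be the generators whose off-diagonal entries are the minimum, the maximum and the mean of those of $L$ and $L_\pi$. The players alternately pick a pair $\{x,y\}$ that has not been picked before. The pair receives the rates of $P_\infty$ if the probabilist picks it, and the Metropolis rates $P_{-\infty}$ if Nature does. The probabilist wants the resulting chain to move quickly from every state, and Nature wants it to move slowly from every state. Formal definitions are in Section \ref{sec:prelim}.

The game grows out of the entropy games of \citet{CW23}, in which Nature picks a reversible generator in a single move and pays its divergence from a generator picked by the probabilist. Choi and Wolfer ask whether their game has a sequential analogue. They also record a question of Miclo, who asked for a game-theoretic meaning of $P_{-\infty}$ and $P_\infty$. They observe that for the total variation payoff both generators, and all their convex combinations, are equilibrium strategies of Nature. The one-shot payoff therefore does not distinguish between the two. Here they are the moves of opposing players, and we ask where between them the play ends.

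The natural guess is the midpoint $P_1$, which is a Kullback--Leibler projection of $L$ onto the reversible generators \citep{CW24}. Exponential potentials \citep{ES73,AKSS05} confirm this guess when $\log|\cX|$ is small compared with the number of neighbours of a state. That condition fails for typical chains in Markov chain Monte Carlo. For single-site dynamics on $\{0,1\}^d$ the two quantities are already of the same order.

Removing the dependence on $|\cX|$ contains a well-known problem on positional games. In the \emph{degree game}, two players alternately claim the edges of a $d$-regular graph on $N$ vertices, and one of them wants many edges at every vertex. A pairing strategy secures $\lfloor d/4\rfloor$ edges, and the theorem of \citet{AKSS05} secures $d/2-\mathcal{O}(\sqrt{d\log N})$. \citet[Section 16]{Beck08} asked whether the constant $1/4$ can be improved for all graphs, and whether it can be raised to $1/2-o(1)$. Recently \citet{G26a,G26b} treated special families of graphs and the Chooser--Picker variant, and \citet{CCY26} raised the constant to $1/3$.

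Our main contributions are the following.
\begin{enumerate}
\item We determine the outcome of the sequential game when individual rates are small. If the off-diagonal entries of $P_\infty-P_{-\infty}$ are at most $\varepsilon\le1/2$ and have row sums at most $1$, each player can guarantee the jump rates of $P_1$, up to a loss of $\mathcal{O}(\sqrt\varepsilon\log^5(1/\varepsilon))$, at all states at once. Theorem \ref{thm:generator} also covers any prescribed finite family of weighted jump rates.

\item We answer Beck's question. On every finite hypergraph with degrees at most $d$ and edges of size at most $r$, where $d,r\ge2$, either player can hold the opponent's lead at every vertex to $\mathcal{O}(\sqrt d\log^4(dr))$; see Theorem \ref{thm:hyper}. On $d$-regular graphs this secures $d/2-\mathcal{O}(\sqrt d\log^4d)$ edges at every vertex. A loss of order $\sqrt d$ is unavoidable on complete graphs \citep{Beck94}.

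\item We construct a concave function of the weights on the vertices which replaces Shannon entropy in the potential method, and whose range does not depend on the size of the board. It has two parts. A multiscale local entropy ties together the weights of suitable pairs of edges, which may be very far apart. A reserve pays for those moves of the opponent that have no adequate reply.
\end{enumerate}

Section \ref{sec:prelim} defines the games and fixes the geometric notation. The main results are stated in Section \ref{sec:main}, with the degree game in Section \ref{subsec:degree}, examples in Section \ref{subsubsec:ex} and the strategy in Section \ref{subsec:strategy}. All proofs are collected in Section \ref{sec:proofs}.

\subsection{Notations}

Logarithms are natural. We write $a\lesssim b$ or $a=\mathcal{O}(b)$ when $a\le Cb$ for an absolute constant $C$. Throughout,
\[
\kappa:=10^{10},
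\]
so fixed powers of $\kappa$ count as absolute constants. For a positive weight vector $w$ on a finite set $V$, a function $h$ on $V$ and a non-empty $A\subseteq V$, we put
\[
w(A):=\sum_{x\in A}w_x,\qquad \langle h\rangle_A:=\frac1{w(A)}\sum_{x\in A}w_xh_x .
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{The sequential game and the degree game}

Let $L$ be a Markov generator on a finite set $\cX$ and let $\pi$ be a positive distribution. For $x\ne y$ put $L_\pi(x,y):=\pi(y)L(y,x)/\pi(x)$ and
\[
P_{-\infty}(x,y):=\min\{L(x,y),L_\pi(x,y)\},\qquad P_{\infty}(x,y):=\max\{L(x,y),L_\pi(x,y)\}.
\]
Diagonal entries of generators are always chosen to make the row sums zero. The generators $P_{-\infty}$, $P_\infty$ and $P_1:=(P_{-\infty}+P_\infty)/2$ are $\pi$-reversible. For $x\neq y$ let
\[
\Delta(x,y):=P_\infty(x,y)-P_{-\infty}(x,y).
\]
We call $\{x,y\}$ \emph{contested} if $\Delta(x,y)>0$. This condition is symmetric in $x$ and $y$.

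\begin{definition}[Sequential game]
The probabilist and Nature alternately claim unclaimed contested pairs until none is left. The \emph{outcome} is the generator $M$ that agrees, in both directions, with $P_\infty$ on the pairs of the probabilist and with $P_{-\infty}$ on all other pairs.
\end{definition}

Every outcome is $\pi$-reversible. Since its entries lie between those of $L$ and $L_\pi$, it also minimizes $\sum_{x\ne y}\pi(x)|M(x,y)-L(x,y)|$ among $\pi$-reversible generators; compare \citet{BD01,DM09,CH20}. The players thus choose among the total variation projections of $L$. For $\varphi:\cX\times\cX\to[0,\infty)$ we score a generator $M$ at the state $x$ by the weighted jump rate
\[
\Gamma_M\varphi(x):=\sum_{y\ne x}M(x,y)\varphi(x,y).
\]

\begin{definition}[Degree game]
A hypergraph $(V,E)$ consists of a finite set $V$ and a finite family $E$ of non-empty subsets of $V$, called edges. Repeated edges are allowed and are regarded as distinct. Two players, the \emph{defender} and the \emph{opponent}, alternately claim unclaimed edges until none is left. Either may start. We write $a(x)$ and $b(x)$ for the numbers of edges containing $x$ that are held by the defender and the opponent respectively.
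\end{definition}

\subsection{Neighbourhoods and local energies}\label{subsec:geom}

Fix integers $d,r\ge2$ and a hypergraph $(V,E)$ in which every vertex lies in at most $d$ edges and every edge has at most $r$ vertices. Put $\ell:=\log(dr)>1$. Let $\dist$ be the graph distance in which two vertices are adjacent if they share an edge. For $j\ge0$, $x\in V$ and $e\in E$, define
\[
B_j(x):=\{y:\dist(x,y)\le 2\cdot10^j\},\qquad N_j(e):=\{y:\dist(y,e)<10^j\}.
\]
In particular $N_0(e)=e$. Edges have diameter at most $1$, and a ball of radius $s$ has at most $(dr)^s$ vertices. This gives two facts.
\begin{itemize}
\item[(N1)] If $x\in N_j(e)$, then $N_j(e)\subseteq B_j(x)$ and
\[
\{y:\dist(y,e)\le3\cdot10^j\}\subseteq B_{j+1}(x)\subseteq N_{j+2}(e).
\]
\item[(N2)] The sets $B_j(x)$, $N_j(e)$ and $\{e\in E:x\in N_j(e)\}$ have at most $\Lambda_j:=(dr)^{2\cdot10^j}$ elements each. Note that $\log\Lambda_j=2\cdot10^j\ell$.
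\end{itemize}

For $w\in(0,\infty)^V$ and $h\in\mathbb{R}^V$, the \emph{local energies} and the \emph{total energy} of $h$ are
\begin{equation}\label{eq:energy}
\cD_k(x):=\big\langle (h-h_x)^2\big\rangle_{B_k(x)},\qquad
\cE(w,h):=\sum_{k\ge1}10^{-4k}\sum_{x\in V}w_x\cD_k(x).
\end{equation}
For a smooth function $\Phi$ on $(0,\infty)^V$ we write
\[
\partial_h^2\Phi(w):=\frac{d^2}{ds^2}\,\Phi\big((w_x(1+sh_x))_{x\in V}\big)\Big|_{s=0}.
\]
\emph{Homogeneous} means positively homogeneous of degree one. The Hessian at $w$ of a homogeneous function annihilates $w$. For such a function, $\partial_h^2\Phi(w)$ is therefore unchanged when a constant is subtracted from $h$.

\section{Main results}\label{sec:main}

We begin with the sequential game. The proof is given in Section \ref{pf:generator}.

\begin{theorem}[Each player can guarantee the rates of $P_1$]\label{thm:generator}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and let $\varphi_1,\dots,\varphi_n:\cX\times\cX\to[0,\infty)$ satisfy, for all $x$ and $i$,
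\[
\sum_{y\ne x}\Delta(x,y)\varphi_i(x,y)\le1,\qquad \max_{y\ne x}\Delta(x,y)\varphi_i(x,y)\le\varepsilon .
\]
Put $\eta:=C\sqrt\varepsilon\log^5(n/\varepsilon)$. Whoever moves first, the following hold.
\begin{enumerate}
\item The probabilist has a strategy ensuring $\Gamma_M\varphi_i(x)\ge\Gamma_{P_1}\varphi_i(x)-\eta$ for all $x$ and $i$.
\item Nature has a strategy ensuring $\Gamma_M\varphi_i(x)\le\Gamma_{P_1}\varphi_i(x)+\eta$ for all $x$ and $i$.
\end{enumerate}
\end{theorem}

\begin{rk}
If the probabilist receives $\min_{x,i}\big(\Gamma_M\varphi_i(x)-\Gamma_{P_1}\varphi_i(x)\big)$, the value of the game thus lies in $[-\eta,\eta]$. The functions $\varphi_i$ must be fixed before play. We make no claim about all test functions at once, and hence none about the spectral gap of $M$.
\end{rk}

\subsection{Results on the degree game}\label{subsec:degree}

Theorem \ref{thm:generator} rests on the next result, which is the core of the paper. It is proved in Section \ref{pf:hyper}, and its corollary in Section \ref{pf:cor}.

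\begin{theorem}[A bound independent of the size of the board]\label{thm:hyper}
There is an absolute constant $C$ with the following property. Let $d,r\ge2$, and let $(V,E)$ be a finite hypergraph with degrees at most $d$ and edges of size at most $r$. Then the defender has a strategy ensuring that, at the end of the game,
\[
b(x)-a(x)\le C\sqrt d\,\log^4(dr)\qquad\text{for every }x\in V.
\]
\end{theorem}

\begin{corollary}[Beck's degree game]\label{cor:beck}
There is an absolute constant $C$ such that, on every finite graph with minimum degree at least $d\ge2$, the defender can ensure
\[
a(x)\ge\Big(\frac12-\frac{C\log^4d}{\sqrt d}\Big)\deg(x)\qquad\text{for every vertex }x.
\]
\end{corollary}

\subsubsection{Examples}\label{subsubsec:ex}

\begin{example}[Sharpness up to logarithms]
Orient the edges of a $d$-regular graph arbitrarily. Let $L(x,y)=1/d$ on the arcs and $L(x,y)=0$ for other $x\neq y$, and let $\pi$ be uniform. Then $P_{-\infty}=0$, and $P_\infty$ generates simple random walk. The jump rate of $M$ at $x$ is the number of edges the probabilist holds at $x$, divided by $d$. So the sequential game is the degree game, with $\varphi\equiv1$ and $\varepsilon=1/d$.

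On a large complete graph, the opponent can obtain $d/2+c\sqrt d$ edges at some vertex, where $c>0$ is absolute \citep{Beck94,Beck08}. Hence the factors $\sqrt d$ in Theorem \ref{thm:hyper} and $\sqrt\varepsilon$ in Theorem \ref{thm:generator} cannot be improved.
\end{example}

\begin{example}[The outcome when both players play well]
Suppose that $\Delta$ has entries at most $\varepsilon\le1/2$ and row sums at most $1$, and let $g_1,\dots,g_n:\cX\to[0,1]$. Apply Theorem \ref{thm:generator} to the positive and negative parts of $g_i(y)-g_i(x)$. If both players follow their strategies, then
\[
\max_{i}\|Mg_i-P_1g_i\|_\infty\lesssim\sqrt\varepsilon\log^5(n/\varepsilon).
\]
\end{example}

\subsection{A strategy based on local entropy}\label{subsec:strategy}

We work in the setting of Section \ref{subsec:geom}. As in the duality of \citet{CW23}, we test the worst vertex by a weight vector $w$, an unnormalized mixed strategy on $V$. Fix $\delta\in(0,1/3]$, and let $F$ denote the set of unclaimed edges. The defender will maintain
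\begin{equation}\label{eq:invariant}
I(w):=\Phi_F(w)+\sum_{x\in V}w_x\big((1-3\delta)b(x)-a(x)-A\big)\le0\qquad\text{for all }w\in(0,\infty)^V,
\end{equation}
where $\Phi_F\ge0$ is concave and $A$ bounds $\Phi_E(w)/w(V)$. A multiple of Shannon entropy in the role of $\Phi_F$ corresponds to the usual exponential potential, and makes $A$ proportional to $\log|V|$. We use instead the entropies of the restrictions of $w$ to balls.

\begin{definition}[Local entropy]
Let $\Ent_k(x)$ be the Shannon entropy of the probability vector proportional to $w$ on $B_k(x)$, and let $A_k:=1+2(1+\log\Lambda_k)^2$. Set
\[
R(w):=2\sum_{k\ge1}10^{-4k}\sum_{x\in V}w_x\Big(\Ent_k(x)+A_k\log\frac{w(B_k(x))}{w_x}\Big).
\]
\end{definition}

\begin{proposition}[Range and curvature]\label{prop:R}
The function $R$ is smooth and homogeneous. It satisfies $0\le R(w)\lesssim\ell^3w(V)$ and $\partial_h^2R(w)\le-\cE(w,h)$.
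\end{proposition}

A reply $e$ to the opponent's edge $u$ has to work for all $w$ at once. It will do so if changing the ratio $w(e)/w(u)$ costs enough local entropy. This is the case when both edges are surrounded by enough weight, at all scales up to the distance between them. We measure this by the resistance-like sums
\[
\rho_j(e):=\sum_{i=0}^j\frac{\kappa^{i-2}}{w(N_i(e))}.
\]

\begin{definition}[Partners]\label{def:partner}
Let $\theta>0$. An edge $e\ne u$ is a \emph{$\theta$-partner} of $u$ at $w$ if $w(e)\ge\theta$ and, for some $j\ge0$,
\[
N_j(u)\cap N_j(e)\ne\emptyset,\qquad\theta\rho_j(u)\le2,\qquad\theta\rho_j(e)\le2.
\]
\end{definition}

\begin{proposition}[Partners move together]\label{prop:tie}
Let $e$ be a $\theta$-partner of $u$ at $w$, and let $\widetilde w\ge w/2$ coordinatewise. Then, with averages taken with respect to $\widetilde w$,
\[
\theta\big(\langle h\rangle_u-\langle h\rangle_e\big)^2\lesssim\cE(\widetilde w,h)\qquad\text{for all }h\in\mathbb{R}^V .
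\]
\end{proposition}

The opponent may claim an edge that is heavier than all its unclaimed partners. To cover the resulting loss we keep a reserve. Informally, it holds the weight of the heaviest unclaimed edge in each group of partners.

\begin{definition}[Reserve]
For $e\in E$, $j\ge0$ and $t>0$, put
\[
\alpha:=\frac1\delta\log\frac{w(e)}t,\qquad\beta:=2-t\rho_j(e),\qquad
z_{j,e}(t):=\begin{cases}\exp(-1/\alpha-1/\beta)&\text{if }\alpha,\beta>0,\\0&\text{otherwise.}\end{cases}
\]
For $F\subseteq E$ and $x\in V$, put
\[
Z_{j,x}(t):=\sum_{e\in F:\,x\in N_j(e)}z_{j,e}(t),\qquad S_{j,x}(t):=1-\exp(-Z_{j,x}(t)),\qquad T_{j,x}:=w(B_{j+1}(x)).
\]
The reserve is
\[
Q_F(w):=40\kappa^2\sum_{j\ge0}\sum_{x\in V}q_{j,x}(w),\qquad
q_{j,x}(w):=\frac{\kappa^jw_x}{T_{j,x}^2}\int_0^\infty t\,S_{j,x}(t)\,dt .
\]
\end{definition}

\begin{proposition}[Properties of the reserve]\label{prop:Q}
\leavevmode
\begin{enumerate}
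\item\label{it:size} (Size) $Q_F$ is homogeneous, it is non-decreasing in $F$, and $0\le Q_F(w)\lesssim w(V)$.
\item\label{it:release} (Release) Let $u\in F$, $w(u)=1$ and $0<\theta\le\exp(-\delta)$. If no edge of $F$ is a $\theta$-partner of $u$ at $w$, then
\[
Q_F(w)-Q_{F\setminus\{u\}}(w)\ge\exp(-\delta)-\theta .
\]
\item\label{it:concave} (Curvature) There is an absolute constant $C_0$ such that $Q_F+C_0\delta^{-1}\ell^5R$ is concave for every $F\subseteq E$.
\end{enumerate}
\end{proposition}

The three propositions are proved in Sections \ref{pf:R}--\ref{pf:Q}. We now set
\begin{equation}\label{eq:Phi}
K:=C_1\delta^{-1}\ell^5,\qquad\Phi_F:=2KR+Q_F,\qquad A:=\sup_w\frac{\Phi_E(w)}{w(V)}\lesssim\frac{\ell^8}\delta,
\end{equation}
where $C_1\ge C_0$ is a sufficiently large absolute constant.

\begin{algo}[The defender's reply]\label{algo}
Suppose that the opponent has just claimed $u$. Let $\Psi$ be the function $I$ of \eqref{eq:invariant} for the position after this move, and let $\sigma:=\sup\{\Psi(w):w(u)=1\}$.
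\begin{enumerate}
\item If $\sigma\le0$, claim any unclaimed edge, if one is left.
\item If $\sigma>0$, choose $w$ with $w(u)=1$ and $\Psi(w)>\sigma-\delta/2$, and claim an unclaimed $(\sigma+\delta)$-partner of $u$ at $w$.
\end{enumerate}
\end{algo}

We show in Section \ref{pf:hyper} that the partner exists and that the reply restores \eqref{eq:invariant}. We do not study the running time, and we have not optimized constants or logarithms.

\begin{rk}[Related techniques]
Concave regularizations of a maximum are standard in online learning and discrepancy theory; see \citet{PV23}. Up to a linear term, $\sum_xw_x\log(w(B_k(x))/w_x)$ is the concave conjugate of a form of the local lemma condition of \citet{EL75}. Slack that is attached to undecided variables and released when they are decided appears in the barrier argument of \citet{MSS15}, and explicitly in algorithmic work such as \citet{EJ26}. In those settings no opponent decides any variable. The sums $\rho_j$ are modelled on the Nash-Williams bound, and Lemma \ref{lem:chain} uses the method of random paths; see \citet{LP16} for both.
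\end{rk}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:R}}\label{pf:R}

The balls $B_k(x)$ are eventually constant in $k$, and $A_k\lesssim10^{2k}\ell^2$. So $R$ is smooth, and it is clearly homogeneous and non-negative. We have $\Ent_k(x)\le\log\Lambda_k$. By Jensen's inequality and the symmetry of the relation $y\in B_k(x)$,
\[
\sum_xw_x\log\frac{w(B_k(x))}{w_x}\le w(V)\log\frac{\sum_xw(B_k(x))}{w(V)}\le w(V)\log\Lambda_k .
\]
Hence $R(w)\lesssim\sum_k10^{-4k}(10^k\ell)^3w(V)\lesssim\ell^3w(V)$.

For the curvature, fix $k$ and $x$ and consider the homogeneous function
\[
H(w):=w_x\Big(\Ent_k(x)+A_k\log\frac{w(B_k(x))}{w_x}\Big).
\]
We may differentiate along $g:=h-\langle h\rangle_{B_k(x)}$ instead of $h$, which keeps $w(B_k(x))$ fixed. Let $p$ be the probability vector proportional to $w$ on $B_k(x)$, and let $v:=\sum_yp_yg_y^2$. Then $\cD_k(x)=v+g_x^2$ and
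\[
\partial_h^2H(w)=w_x\Big(-v-2g_x\sum_yp_yg_y\log p_y-A_kg_x^2\Big).
\]
The function $s\mapsto(1+\log s)^2$ is concave and increasing on $[1,\infty)$. Applying Jensen's inequality at the points $1/p_y$ gives $\sum_yp_y\log^2p_y\le(1+\log\Lambda_k)^2$. By Cauchy--Schwarz, the middle term in the bracket is therefore at most $v/2+2(1+\log\Lambda_k)^2g_x^2$. Thus $\partial_h^2H(w)\le-w_x\cD_k(x)/2$. Summing over $k$ and $x$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:tie}}\label{pf:tie}

We first prove a lemma that is also needed for the reserve. Call an edge $e$ \emph{$(t,j)$-supported} if $w(N_i(e))\ge\kappa^{i-5}t$ for $0\le i\le j$. This holds in particular when $t\rho_j(e)\le2$. Define
\[
\omega_k(y,t):=\min\Big\{\frac1{w_y},\ \frac1{\kappa^kt},\ \frac{\Lambda_kw_y}{(\kappa^kt)^2}\Big\}.
\]
This is non-increasing in $t$. With $s=\kappa^kt/w_y$ we have $t\,\omega_k(y,t)=\kappa^{-k}\min\{s,1,\Lambda_k/s\}$. Summing over powers of two gives
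\begin{equation}\label{eq:omega}
\sum_{\theta\in2^{\mathbb{Z}}}\theta\,\omega_k(y,\theta)\lesssim\kappa^{-k}10^k\ell .
\end{equation}

\begin{lemma}\label{lem:chain}
If $e$ is $(t,j)$-supported, then for all $0\le i\le j$, $h\in\mathbb{R}^V$ and $c\in\mathbb{R}$,
\begin{equation}\label{eq:chain}
\big(\langle h\rangle_{N_i(e)}-c\big)^2\lesssim\sum_{k=1}^j2^k\sum_{y\in N_k(e)}\omega_k(y,t)\,w_y\cD_k(y)+\frac1{\kappa^jt}\sum_{y:\,\dist(y,e)\le3\cdot10^j}w_y(h_y-c)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_i$ have law proportional to $w$ on $N_i(e)$. For $i<k\le j$, given $Y_{k-1}$, let $Y_k$ have law proportional to $w$ on $B_k(Y_{k-1})$. By induction $\dist(Y_k,e)\le3\cdot10^k$. In particular $Y_{k-1}\in N_k(e)$, so $B_k(Y_{k-1})\supseteq N_k(e)$ by (N1). The law $p_k$ of $Y_k$ therefore satisfies
\begin{equation}\label{eq:density}
p_k(y)\le\frac{w_y}{w(N_k(e))}\lesssim\frac{w_y}{\kappa^kt},\qquad i\le k\le j.
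\end{equation}
By the triangle inequality and Cauchy--Schwarz,
\[
\big(\langle h\rangle_{N_i(e)}-c\big)^2\le2\sum_{k=i+1}^j2^k\big(\mathbb{E}|h_{Y_k}-h_{Y_{k-1}}|\big)^2+2\,\mathbb{E}(h_{Y_j}-c)^2 .
\]
By \eqref{eq:density}, the last expectation is at most a constant times the last term of \eqref{eq:chain}.

Now fix $k$ and write $p:=p_{k-1}$. The support of $p$ lies in $N_k(e)$ and has at most $\Lambda_k$ points. Hence
\[
\sum_{y:\,p(y)>0}\frac{p(y)}{\min\{1,\Lambda_kp(y)\}}\le\sum_{y:\,p(y)>0}\Big(p(y)+\frac1{\Lambda_k}\Big)\le2 .
\]
Another application of Cauchy--Schwarz gives
\[
\big(\mathbb{E}|h_{Y_k}-h_{Y_{k-1}}|\big)^2\le\Big(\sum_yp(y)\sqrt{\cD_k(y)}\Big)^2\le2\sum_{y\in N_k(e)}\min\{p(y),\Lambda_kp(y)^2\}\,\cD_k(y).
\]
By \eqref{eq:density} and $p(y)\le1$, the minimum is at most a constant times $\omega_k(y,t)w_y$.
\end{proof}

We turn to the proposition. In this proof all energies, averages and support conditions refer to $\widetilde w$. Let $j$ be as in Definition \ref{def:partner}, and put $m_i:=\widetilde w(N_i(u))$. For $i\le j$, both $m_i$ and $\widetilde w(N_i(e))$ are at least $\kappa^{i-2}\theta/4$.

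The sequence $(m_i)$ is non-decreasing and bounded. Let $J\ge j$ be the least index with $m_{J+2}\le\kappa^2m_J$. By minimality,
\[
m_i\ge\kappa^{i-j-1}m_j\ge\kappa^{i-3}\theta/4,\qquad j\le i\le J.
\]
Since $N_j(u)$ meets $N_j(e)$, the two edges are at distance less than $2\cdot10^j$. So $N_{i-1}(u)\subseteq N_i(e)$ for $i>j$, and $\widetilde w(N_i(e))\ge\kappa^{i-4}\theta/4$ for $j<i\le J$. Thus both $u$ and $e$ are $(\theta,J)$-supported.

Choose $x\in N_J(u)$ minimizing $\cD_{J+1}(x)$. The ball $B_{J+1}(x)$ contains every vertex within distance $3\cdot10^J$ of $u$ or of $e$, and it is contained in $N_{J+2}(u)$. Therefore
\[
\sum_{y\in B_{J+1}(x)}\widetilde w_y(h_y-h_x)^2\le m_{J+2}\cD_{J+1}(x)\le\kappa^2m_J\cD_{J+1}(x)\le\kappa^2\sum_y\widetilde w_y\cD_{J+1}(y).
\]
Apply Lemma \ref{lem:chain} to $u$ and to $e$, with $i=0$ and $c=h_x$, and use $\omega_k(y,\theta)\le1/(\kappa^k\theta)$. We obtain
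\[
\theta\big(\langle h\rangle_u-\langle h\rangle_e\big)^2\lesssim\sum_{k=1}^{J+1}2^k\kappa^{-k}\sum_y\widetilde w_y\cD_k(y)\le\cE(\widetilde w,h),
\]
as required. \qed

\subsection{Proof of Proposition \ref{prop:Q}}\label{pf:Q}

We first prove item \eqref{it:size}. Each $S_{j,x}(t)$ is non-decreasing in $F$, and it is unchanged when $w$ and $t$ are multiplied by the same factor. This gives monotonicity and homogeneity. If $x\in N_j(e)$, then $\rho_j(e)\ge\kappa^{j-2}/T_{j,x}$ by (N1). So $S_{j,x}(t)$ vanishes unless
\begin{equation}\label{eq:tmax}
t<t_{j,x}:=2\kappa^{2-j}T_{j,x}.
\end{equation}
It follows that $0\le q_{j,x}(w)\le2\kappa^{4-j}w_x$, and summing gives the bound.

\medskip
Next we prove item \eqref{it:release}. Fix $t\in(\theta,\exp(-\delta))$ and put $c_i:=t\kappa^{i-2}/w(N_i(u))$. Since $w(N_i(u))\ge1>t$, we have $c_0+c_1\le1/2$. Also $c_i\to\infty$. Let $J$ be the largest index with $c_0+\dots+c_J\le1$.

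Let $j\le J$ and $x\in N_j(u)$. The edge $u$ has $\alpha\ge1$ and $\beta\ge1$, so $z_{j,u}(t)\ge\exp(-2)$. Every other $e\in F$ with $x\in N_j(e)$ has $z_{j,e}(t)=0$, because otherwise it would be a $\theta$-partner of $u$. Deleting $u$ from $F$ therefore lowers $S_{j,x}(t)$ by at least $1-\exp(-\exp(-2))>1/10$.

By (N1), the total coefficient of these terms at the level $t$ is
\[
\sum_{j=0}^J\sum_{x\in N_j(u)}\frac{\kappa^jw_xt}{T_{j,x}^2}\ge\sum_{j=0}^J\frac{\kappa^jt\,w(N_j(u))}{w(N_{j+2}(u))^2}=\frac1{\kappa^2}\sum_{j=0}^J\frac{c_{j+2}^2}{c_j}\ge\frac{(c_2+\dots+c_{J+2})^2}{\kappa^2(c_0+\dots+c_J)}\ge\frac1{4\kappa^2}.
\]
The last step uses $c_0+\dots+c_{J+1}>1$ and $c_0+c_1\le1/2$. No other term increases when $u$ is deleted. Multiplying by $40\kappa^2/10$ and integrating over $t$ proves the claim.

\medskip
It remains to prove item \eqref{it:concave}. We show that, for every finite $J$,
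\begin{equation}\label{eq:goal}
\sum_{j=0}^J\sum_x\partial_h^2q_{j,x}(w)\lesssim\delta^{-1}\ell^5\,\cE(w,h).
\end{equation}
This suffices, by Proposition \ref{prop:R} and because a pointwise limit of concave functions is concave.

\smallskip
\noindent\emph{Step 1: differentiating one term.}
Fix $(j,x)$ and drop these indices from $q$, $z$, $Z$, $S$ and $T$. Sums over $e$ run over the edges $e\in F$ with $x\in N_j(e)$ and $z_e(t)>0$, and we write $\alpha_e,\beta_e$ for their parameters. Each $z_e$ is smooth in $(w,t)$, and all its derivatives vanish wherever it vanishes. Its first two derivatives in $w$ are locally bounded, uniformly in $t$. In view of \eqref{eq:tmax}, we may differentiate under the integral.

As $q$ is homogeneous, we differentiate along $g:=h-\langle h\rangle_{B_{j+1}(x)}$. This keeps $T$ fixed. Primes denote derivatives at $s=0$ along $w(1+sg)$. Let
\[
G_e:=\max_{0\le i\le j}\big|\langle g\rangle_{N_i(e)}\big|.
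\]
Then $|\alpha_e'|\le G_e/\delta$ and $|\beta_e'|\le t\rho_j(e)G_e\le2G_e$. Both $\alpha_e$ and $\beta_e$ are concave in $w$. So is $-1/\alpha_e-1/\beta_e$ where they are positive. With $\gamma_e:=\alpha_e'/\alpha_e^2+\beta_e'/\beta_e^2$, it follows that $z_e'=z_e\gamma_e$ and $z_e''\le z_e\gamma_e^2$. Since $S$ is a concave increasing function of $Z$,
\[
S''+2g_xS'\le\exp(-Z)\sum_ez_e(\gamma_e^2+2g_x\gamma_e)\le g_x^2+2\exp(-Z)\sum_ez_e\gamma_e^2 .
\]
Put
\[
\nu_e(t):=\exp(-Z)\,z_e\big(\delta^{-2}\alpha_e^{-4}+\beta_e^{-4}\big),
\]
with $\nu_e(t):=0$ for edges outside the sum. We have shown that
\begin{equation}\label{eq:one}
\partial_h^2q(w)\lesssim\frac{\kappa^jw_x}{T^2}\int_0^{t_{j,x}}t\Big(g_x^2+\sum_e\nu_e(t)G_e^2\Big)dt .
\end{equation}
Every edge in the sum is $(t,j)$-supported. We apply Lemma \ref{lem:chain} with $c=\langle h\rangle_{B_{j+1}(x)}$. By (N1) and the identity $\cD_{j+1}(x)=\langle g^2\rangle_{B_{j+1}(x)}+g_x^2$, we get
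\begin{equation}\label{eq:G}
g_x^2\le\cD_{j+1}(x),\qquad
G_e^2\lesssim\sum_{k=1}^j2^k\sum_{y\in N_k(e)}\omega_k(y,t)w_y\cD_k(y)+\frac{T}{\kappa^jt}\cD_{j+1}(x).
\end{equation}

\smallskip
\noindent\emph{Step 2: the total weight of a set of edges.}
We claim that, for every $\theta>0$, every $k\ge0$ and every set $U$ of at most $\Lambda_k$ edges,
\begin{equation}\label{eq:nu}
\int_\theta^{2\theta}\sum_{e\in U}\nu_e(t)\,\frac{dt}t\lesssim\delta^{-1}(10^k\ell)^4 .
\end{equation}
Let $\tau:=2\log\Lambda_k>1$. For $s>\tau$ we have $s^4\exp(-s)\lesssim\exp(-s/2)\le1/\Lambda_k$.

Consider first the part of $\nu_e$ that contains $\beta_e^{-4}$. At any $t$, the edges with $1/\beta_e\le\tau$ contribute at most $\tau^4Z\exp(-Z)\le\tau^4$ together. Each other edge contributes $\mathcal{O}(1/\Lambda_k)$. So this part of the integral is $\mathcal{O}(\tau^4)$.

For the part that contains $\alpha_e^{-4}$, note that $\beta_e$ decreases in $t$. Hence
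\[
-t\,\frac{\partial S}{\partial t}\ge\exp(-Z)\sum_e\frac{z_e}{\delta\alpha_e^2}.
\]
The edges with $1/\alpha_e\le\tau$ thus contribute at most $\delta^{-1}\tau^2(-t\,\partial S/\partial t)$. As $0\le S\le1$, the integral of this against $dt/t$ is at most $\delta^{-1}\tau^2$. An edge with $1/\alpha_e>\tau$ contributes $\mathcal{O}(\delta^{-2}/\Lambda_k)$, and it does so only while $0<\alpha_e<1$. That range of $t$ has measure $\delta$ under $dt/t$. Such edges therefore contribute $\mathcal{O}(\delta^{-1})$ in total, and \eqref{eq:nu} follows.

\smallskip
\noindent\emph{Step 3: the terms involving $\cD_{j+1}(x)$.}
Insert \eqref{eq:G} into \eqref{eq:one}. By \eqref{eq:tmax}, the term $g_x^2$ contributes $\mathcal{O}(\kappa^{-j}w_x\cD_{j+1}(x))$. By (N2), at most $\Lambda_j$ edges occur in the sum. Applying \eqref{eq:nu} on the dyadic subintervals of $(0,t_{j,x})$, we see that the last term of \eqref{eq:G} contributes at most a constant times
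\[
\frac{w_x\cD_{j+1}(x)}T\int_0^{t_{j,x}}\sum_e\nu_e(t)\,dt\lesssim\delta^{-1}(10^j\ell)^4\kappa^{-j}\,w_x\cD_{j+1}(x).
\]
Summed over $(j,x)$, these two contributions are $\mathcal{O}(\delta^{-1}\ell^4\cE(w,h))$.

\smallskip
\noindent\emph{Step 4: the lower scales.}
A given local energy $\cD_k(y)$ is used by many pairs $(j,x)$, and we must bound its total coefficient. Fix $k\ge1$ and $y\in V$. The coefficient of $2^kw_y\cD_k(y)$ coming from the double sum in \eqref{eq:G} is at most a constant times
\[
W_k(y):=\sum_{j\ge k}\sum_x\frac{\kappa^jw_x}{T_{j,x}^2}\int_0^\infty t^2\omega_k(y,t)\sum_{e:\,y\in N_k(e)}\nu^{j,x}_e(t)\,\frac{dt}t ,
\]
where $\nu^{j,x}_e$ is the weight $\nu_e$ of the pair $(j,x)$.

Split the integral into the intervals $[\theta,2\theta]$ with $\theta\in2^{\mathbb{Z}}$. Call $(j,x)$ \emph{$\theta$-active} if $j\ge k$ and some edge $e$ satisfies
\[
y\in N_k(e),\qquad x\in N_j(e),\qquad\theta\rho_j(e)<2 .
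\]
Only $\theta$-active pairs contribute on $[\theta,2\theta]$. At most $\Lambda_k$ edges have $y\in N_k(e)$, so \eqref{eq:nu} gives
\begin{equation}\label{eq:W}
W_k(y)\lesssim\delta^{-1}(10^k\ell)^4\sum_{\theta\in2^{\mathbb{Z}}}\theta\,\omega_k(y,\theta)\sum_{(j,x)\ \theta\text{-active}}\frac{\kappa^j\theta\,w_x}{T_{j,x}^2}.
\end{equation}

We claim that the inner sum is at most $2\kappa^2$. Put $\lambda_i:=\kappa^i\theta/w(B_i(y))$. Let $(j,x)$ be $\theta$-active, with witness $e$. By (N1), $N_i(e)\subseteq B_i(y)$ for all $i\ge k$. This has two consequences. First,
\begin{equation}\label{eq:lambda}
\lambda_k+\dots+\lambda_j\le\kappa^2\theta\rho_j(e)<2\kappa^2 .
\end{equation}
Second, $x\in B_j(y)$, so $B_j(y)\subseteq B_{j+1}(x)$ and $T_{j,x}\ge w(B_j(y))$. By the second consequence, the $\theta$-active pairs with a given $j$ contribute at most $\lambda_j$ to the inner sum. Every $j$ that occurs satisfies \eqref{eq:lambda}, which proves the claim.

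Combining the claim with \eqref{eq:W} and \eqref{eq:omega}, we obtain
\[
2^kW_k(y)\lesssim\delta^{-1}\ell^5\,2^k10^{5k}\kappa^{-k}\le\delta^{-1}\ell^5\,10^{-4k}.
\]
Together with Step 3 and the definition \eqref{eq:energy}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:hyper}}\label{pf:hyper}

We use the notation of \eqref{eq:Phi}. Since $C_1\ge C_0$, the function $\Phi_F-KR$ is concave for every $F$. By Proposition \ref{prop:tie}, we can take $C_1$ so large that, in the setting of that proposition,
\begin{equation}\label{eq:K}
K\,\cE(\widetilde w,h)\ge\frac{8\theta}\delta\big(\langle h\rangle_u-\langle h\rangle_e\big)^2 .
\end{equation}

The invariant \eqref{eq:invariant} holds initially, by the definition of $A$. When the defender claims an edge $e$, the value $I(w)$ drops by at least $w(e)$, because $\Phi_F$ is non-decreasing in $F$. In particular an arbitrary move of the defender, such as an opening move, preserves the invariant.

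Suppose that \eqref{eq:invariant} holds and the opponent claims $u\in F$. Let $\Psi$ and $\sigma$ be as in Algorithm \ref{algo}. By homogeneity it suffices to restore the invariant on the convex set
\[
\mathcal{W}:=\{w\in(0,\infty)^V:w(u)=1\}.
\]
For $w\in\mathcal{W}$, the invariant gives
\begin{equation}\label{eq:Psi}
\Psi(w)\le1-3\delta-\big(Q_F(w)-Q_{F\setminus\{u\}}(w)\big).
\end{equation}
In particular $\sigma\le1-3\delta$. If $\sigma\le0$, the invariant already holds.

Assume that $\sigma>0$, and put $\theta:=\sigma+\delta\le1-2\delta\le\exp(-\delta)$. Let $w\in\mathcal{W}$ satisfy $\Psi(w)>\sigma-\delta/2$. If $u$ had no $\theta$-partner in $F$ at $w$, then \eqref{eq:Psi} and item \eqref{it:release} of Proposition \ref{prop:Q} would give
\[
\Psi(w)\le1-3\delta-\exp(-\delta)+\theta\le\theta-2\delta=\sigma-\delta,
\]
a contradiction. So an unclaimed $\theta$-partner $e$ exists, and the defender claims it. It remains to show that
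\begin{equation}\label{eq:reply}
\Psi(w')\le w'(e)\qquad\text{for every }w'\in\mathcal{W}.
\end{equation}

Write $w'(e)=(1-\xi)w(e)$, where $\xi<1$. If $\xi\le0$, then $w'(e)\ge\theta>\sigma\ge\Psi(w')$. Suppose that $\xi>0$. For $s\in[0,1]$ let $w^s:=(1-s)w+sw'\in\mathcal{W}$, and let $h^s:=(w'-w)/w^s$ coordinatewise. With averages taken with respect to $w^s$,
\[
\langle h^s\rangle_u=0,\qquad\langle h^s\rangle_e=\frac{w'(e)-w(e)}{w^s(e)}\le-\xi .
\]
For $s\le1/2$ we have $w^s\ge w/2$. Proposition \ref{prop:R} and \eqref{eq:K} then give
\[
\frac{d^2}{ds^2}KR(w^s)\le-K\cE(w^s,h^s)\le-\frac{8\theta\xi^2}\delta .
\]
For $s>1/2$ this second derivative is at most $0$. A smooth function $\psi$ on $[0,1]$ satisfies
\[
2\psi(1/2)-\psi(0)-\psi(1)=-\int_0^1\min\{s,1-s\}\,\psi''(s)\,ds .
\]
We apply this to $\psi(s)=KR(w^s)$ and use the concavity of $\Psi-KR$. The result is
\[
2\sigma\ge2\Psi(w^{1/2})\ge\Psi(w)+\Psi(w')+\frac{\theta\xi^2}\delta .
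\]
Hence $\Psi(w')\le\sigma+\delta/2-\theta\xi^2/\delta$. On the other hand $\xi\le\delta/4+\xi^2/\delta$ and $\theta\le1$, so
\[
w'(e)\ge\theta(1-\xi)\ge\sigma+\frac{3\delta}4-\frac{\theta\xi^2}\delta .
\]
This proves \eqref{eq:reply}.

If $u$ was the last unclaimed edge, no partner exists, and the argument above shows that $\sigma\le0$. So in all cases \eqref{eq:invariant} holds at the end of the game. Since $\Phi_F\ge0$, letting $w$ tend to the point mass at $x$ gives $(1-3\delta)b(x)-a(x)\le A$. Therefore
\[
b(x)-a(x)\lesssim\delta d+\ell^8/\delta .
\]
If $\ell^4/\sqrt d\le1/3$, we take $\delta=\ell^4/\sqrt d$. Otherwise $b(x)\le d\le3\sqrt d\,\ell^4$ under any strategy. \qed

\subsection{Proof of Corollary \ref{cor:beck}}\label{pf:cor}

Split each vertex $x$ into $\lfloor\deg(x)/d\rfloor$ new vertices, and share its edges among them so that each has degree at most $2d$. Apply Theorem \ref{thm:hyper} to the new graph and add up the bounds over the copies of $x$. This gives $b(x)-a(x)\lesssim\deg(x)\,d^{-1/2}\log^4d$. Since $a(x)+b(x)=\deg(x)$, the corollary follows. \qed

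\subsection{Proof of Theorem \ref{thm:generator}}\label{pf:generator}

Let $d$ be the power of two with $1/\varepsilon\le d<2/\varepsilon$, and put $m:=1+\log_2d$. For each $(x,i)$, list the contested pairs $\{x,y\}$ in non-increasing order of
\[
c(y):=\Delta(x,y)\varphi_i(x,y).
\]
We build a hypergraph whose vertices are the triples $(x,i,\mathcal{I})$. Here $\mathcal{I}=\{p2^q+1,\dots,(p+1)2^q\}$ is a dyadic interval of length at most $d$ that contains a position of the list of $(x,i)$. Its edges correspond to the contested pairs. The edge of a pair contains $(x,i,\mathcal{I})$ when the pair appears in the list of $(x,i)$ at a position in $\mathcal{I}$.

All degrees are at most $d$, and every edge has $r=2nm$ vertices. By Theorem \ref{thm:hyper}, either player, acting as the defender, can hold the opponent's lead at every vertex to at most a number $\lambda$ with
\[
0\le\lambda\lesssim\sqrt d\log^4(dr)\lesssim\varepsilon^{-1/2}\log^4(n/\varepsilon).
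\]

Fix $(x,i)$. Let $s(y)=1$ if the opponent holds $\{x,y\}$, and $s(y)=-1$ if the defender does. Cut the list into consecutive blocks of length $d$, the last of which may be shorter. An initial segment of a block is a disjoint union of at most $m$ dyadic intervals, so the sum of $s$ over it is at most $m\lambda$. Since $c$ is non-negative and non-increasing along the list, summation by parts gives
\[
\sum_{y\in\text{block}}s(y)c(y)\le m\lambda\max_{y\in\text{block}}c(y).
\]
The maximum over the first block is at most $\varepsilon$. The maximum over any later block is at most the average over the preceding one. The maxima therefore add up to at most $\varepsilon+1/d\le2\varepsilon$, and
\[
\frac12\sum_ys(y)c(y)\le\varepsilon m\lambda\lesssim\sqrt\varepsilon\log^5(n/\varepsilon).
\]
The left-hand side equals $\Gamma_{P_1}\varphi_i(x)-\Gamma_M\varphi_i(x)$ when the defender is the probabilist, and $\Gamma_M\varphi_i(x)-\Gamma_{P_1}\varphi_i(x)$ when the defender is Nature. This proves both items. \qed

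\end{document}
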